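# Exploration at Zero Cost to End Users in Concurrent, Continuous State MDPs with Delayed Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC exploration bounds limit how many mistakes are made, but not when they are made or who suffers them. We show that a finite fleet of test agents with a finite head start can protect an end user for an infinite lifetime, without resets or any diameter assumption. Let rewards lie in $[0,1]$, let $H=1/(1-\gamma)$ and $\epsilon\le1$, and let updates be delayed by $D$ steps. We assume that testers and users draw their MDPs from one distribution, and that Bellman backups are nearly constant (to within $\epsilon/H$, up to logarithmic factors) on each of $N$ known cells. Then $\tilde O(NH^2/(\epsilon^2\eta))$ testers and a head start of $\tilde O(N(H+D))$ steps make each user $\epsilon$-optimal at *every* step, with probability at least $1-\eta$. For $H\ge8$, $N\ge 5$ and $\eta\le1/4$, the fleet size is optimal up to logarithmic factors. So is the head start, among polynomial-size fleets, once $N$ exceeds a polylogarithmic threshold. No development phase that ends can give this guarantee.

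## 1 Introduction and Motivation

A PAC-optimal exploration algorithm acts near-optimally on all but a bounded number of steps. Those steps may come at any time, and one of them may be irreversible. An agent that destroys itself on its first step has excellent sample complexity. Guarantees of this kind are of limited comfort to the agent's owner.

Pazis and Parr (2016) bound the total cost of exploration (TCE) of many agents that learn together in continuous MDPs with delayed updates. Their first open problem concerns this weakness. A mistake made while a product is being developed matters much less than one made in a customer's hands, and they ask for algorithms that separate the two. We study the strongest form of that request. *Can the customer's TCE be exactly zero, over an infinite lifetime, in an environment that has traps and no resets?*

Two natural approaches fail. The first is to explore and then ship. However long development lasts, a long-lived user can reach a state too rare to have been tested. The second is to spread the cost over many concurrent agents. Agents that start together can reach an unknown decision together, and then none of them can warn the others. Accordingly, the bound of Pazis and Parr grows linearly with the number of agents.

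We show that a combination works: testers must start before the users and keep running alongside them. Our results assume rewards in $[0,1]$, $\epsilon\le 1$, a common distribution of MDPs for testers and users, and $N$ known cells on which Bellman backups are nearly constant.

1. A fleet of $\tilde O(NH^2/(\epsilon^2\eta))$ testers with a head start of $\tilde O(N(H+D))$ steps gives each user zero TCE with probability $1-\eta$ (Theorem 8.4). Neither quantity depends on the number of users or on how long they live.
2. Both quantities are optimal up to logarithmic factors, already in discrete MDPs (Theorem 3.3). The lower bounds need $H\ge8$, $N\ge5$ and $\eta\le1/4$. The one on the head start is tight for polynomial-size fleets and needs $N$ to be at least polylogarithmic.
3. If agents instead arrive in a Poisson stream and all share their data, only a bounded number ever take an $\epsilon$-suboptimal action, although the number running concurrently grows without limit (Corollary 8.5).

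The main difficulty is that a tester that explores may never get back to where the users are going, and there are only finitely many testers to spend. Our solution has agents use *old* value functions on purpose. This keeps the unspent testers on the same distribution of paths as the users, but ahead of them.

## 2 Background

An MDP has a state space $\mathcal S$, a finite set of actions at each state, and a discount factor $\gamma\in(0,1)$. Taking the state-action $z=(s,a)$ produces a reward $r\in[0,1]$ and a next state $s'$ from an unknown distribution. We write $\mathbb E_z$ for expectation over this outcome. Spaces are standard Borel and maps are measurable. The optimal value functions are $V^*$ and $Q^*$, and
$$\beta=1-\gamma,\qquad H=1/\beta .$$

A family of MDPs is treated as one MDP by including the identity of the MDP in the state. An unknown start distribution $\mu$ then selects both an agent's MDP and its first state. The notation $\tilde O$ hides polylogarithmic factors.

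## 3 Zero Cost of Exploration

**Definition 3.1.** Global time is $T=0,1,2,\dots$. An agent **launched** at time $u$ draws a state from $\mu$ and acts at times $u,u+1,\dots$ in its own independent copy of the environment. It cannot pause or be reset. The outcome of an action taken at time $T$ is seen by its agent at time $T+1$. It can influence other agents, or the decision to launch them, from time $T+1+D$ on. The known integer **delay** $D\ge0$ covers communication and computation.

A **protocol of size $K$** launches at most $K$ **testers**, and prescribes how testers and **users** act. Users receive information but send none.

**Definition 3.2.** Let $V_t$ be a user's expected discounted return from its step $t$. The expectation is conditional on everything that has happened to the fleet and to that user, up to and including the choice of $a_t$. The user makes a **mistake** at step $t$ if $V_t<V^*(s_t)-\epsilon$. Its **TCE** is
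$$\sum_{t=0}^\infty\big(V^*(s_t)-V_t-\epsilon\big)_+ .$$

For deterministic action choices this is the TCE of Pazis and Parr. For randomized choices it judges the action actually drawn. Since $V_t\le Q^*(s_t,a_t)$, a user with zero TCE never takes an action that loses more than $\epsilon$.

### Lower bounds

**Theorem 3.3.** *There are absolute constants $c,C>0$ for which the following holds. Let $H\ge8$, $0<\epsilon\le1$, $0<\eta\le1/4$ and $N\ge5$. Suppose that under a protocol of size $K$, in every MDP with at most $N$ state-actions, a user launched at time $\tau$ has zero TCE with probability at least $1-\eta$. Then:*

1. $K\ge c\,NH^2/(\epsilon^2\eta)$.
2. *If $N\ge C\ln^3(KN)$, then $\tau\ge c\,N(H+D)/\ln^3(KN)$.*
3. *The protocol cannot, in every such MDP, retire all its testers at an almost surely finite time.*

By part 2, enlarging the fleet polynomially cannot shorten the necessary head start by more than a polylogarithmic factor.

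## 4 Overview

As in the architecture of Pazis and Parr, policy execution processes send samples to one learner, which publishes value functions. Each of our publications also *certifies* a set of states, on which it guarantees near-optimal value.

Imagine an agent that starts at time 0 and is allowed to pause. At a certified state it acts. At any other state it waits until that state is certified. We call it a *pacer*. A real agent cannot pause, but if it is launched at time $u$, it can replay its pacer's path with the pauses removed. Each removed pause uses up one unit of its $u$ units of slack. When the slack runs out, the agent has caught up with its pacer.

Testers are launched at random early times, so they have little slack. Whenever pacers are likely to be waiting, testers catch up with theirs, in exactly the states where pacers wait. They then explore from those states. The learner needs only a bounded amount of exploration, so most pacers wait only a bounded total time. A user with more slack than that never catches up.

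The learner must use few testers and publish rarely, since each publication takes about $H+D$ steps. Ours has two parts. An optimistic part reuses samples and decides where to explore. A pessimistic part tests each change in its value function only on later samples, and supplies the certificates.

## 5 Definitions and Assumptions

**Definition 5.1.** A known map $\phi$ partitions the state-actions into $N$ nonempty **cells**. A **table** is a vector $q\in\mathbb R^N$. Tables hold values scaled by $\beta$. Define
$$v_q(s)=\max_a q(\phi(s,a)),\qquad Y_q=\beta r+\gamma v_q(s').$$
When a cell is fixed, $Y_q(i)$ denotes $Y_q$ evaluated on the $i$-th sample from that cell.

**Assumption 5.2.** For all $q\in[0,1]^N$ and all $z,\bar z$ in the same cell, $|\mathbb E_zY_q-\mathbb E_{\bar z}Y_q|\le\beta\epsilon_c$.

This is the piecewise constant counterpart of Definition 5.13 of Pazis and Parr, with $N$ in the role of their covering number. A cell may contain state-actions from different MDPs. A discrete MDP satisfies the assumption with singleton cells and $\epsilon_c=0$.

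**Definition 5.3.** A **version** consists of a set of certified states, a deployment policy $\pi$, an exploration policy $\pi^e$, and a bounded function $W$ on $\mathcal S$. Both policies are deterministic and stationary.

**Definition 5.4.** A learner starts with an initial version. An adaptive adversary repeatedly picks a state that the latest version does not certify. The learner receives an $L$-step trajectory of $\pi^e$ from that state, called an **episode**, and may then publish a new version. The learner is **$(\epsilon,\delta;M,B,L)$-certifying** if, against every adversary, with probability at least $1-\delta$:

1. Every version satisfies $W(s)\le\mathbb E_{(s,\pi(s))}[r+\gamma W(s')]$ at all states, and $W\ge V^*-\epsilon$ at its certified states.
2. $W$ does not decrease from one version to the next.
3. There are at most $M$ episodes and at most $B$ publications.

**Definition 5.5.** For accuracy $\epsilon$ and confidence $\delta$, our learner uses
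$$\alpha=\beta\epsilon,\qquad \iota=\Big\lceil C_0\ln\frac{2N}{\alpha\delta}\Big\rceil,\qquad \lambda=\frac{\alpha}{C_1\iota^3},\qquad L=\lceil\iota H\rceil,$$
where $C_0$ and $C_1$ are large absolute constants. It keeps an upper table $\overline q$ and a lower table $\underline q$. We write $\overline v=v_{\overline q}$ and $\underline v=v_{\underline q}$.

**Definition 5.6.** Let $k$ be the largest power of two not exceeding the number of samples from cell $x$. The **optimistic operator** is
$$Fq(x)=\frac1k\sum_{i=1}^kY_q(i)+\frac{\iota}{\lambda k}.$$
If $x$ has no samples, $Fq(x)=1$.

**Definition 5.7.** Fix a cell $x$ with $n$ samples. Let $q_j$ be the lower table just before the $j$-th of them was read. Put $m=\lfloor n/2\rfloor+1$ and $n'=n-m+1$. For $m\le j\le n$ and $m\le i\le n$ define
$$\rho_j=\min\Big\{\frac{n'}{n-j+1},\frac1{4\lambda}\Big\},\qquad
Z_i=Y_{q_m}(i)-q_m(x)+\sum_{j=m+1}^{i}\rho_j\big(Y_{q_j}(i)-Y_{q_{j-1}}(i)\big).$$
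The **pessimistic estimate** is
$$\hat y_n=q_m(x)+\frac1{n'}\sum_{i=m}^n\big(Z_i-\lambda Z_i^2\big)-\frac{\iota}{\lambda n'} .$$

Each increment of the lower table is thus averaged over the samples that came after it. Very recent increments are given reduced weight.

## 6 Concurrent Exploration

Testers and users both run Algorithm 1. Its pointer $p$ is the pacer's clock.

**Algorithm 1: Policy execution, for an agent launched at time $u$**

1. Set $p=0$.
2. At each time $T=u,u+1,\dots$, in state $s$:
   - While $p\le T$ and the version in force at time $p$ does not certify $s$, increase $p$ by one.
   - If $p\le T$, take that version's action $\pi(s)$ and increase $p$ by one.
   - Otherwise the agent is **caught** at time $T$. Go immediately to step 3.
3. A caught tester follows, for $L$ steps, the exploration policy in force at time $T$. It submits this episode and plays no further role. A caught user follows, from then on, the deployment policy currently in force.

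**Algorithm 2: Learner**

Start with $\overline q=1$ and $\underline q=0$. Given an episode, read its samples in order. For the $n$-th sample from cell $x$:

1. Set $\underline q(x)\leftarrow\max\{\underline q(x),\min\{1,\hat y_n\}\}$.
2. If $n$ is a power of two, repeat $\overline q\leftarrow\min\{\overline q,F\overline q\}$ until $\overline q\le F\overline q+\beta\lambda$.
3. Toss a coin that shows 1 with probability $\gamma$.
4. If $n$ is a power of two, or if some cell now satisfies $\overline q-\underline q\le\alpha/2$ for the first time, publish a version and stop reading the episode. Also stop reading if the coin shows 0.

The version associated with the current tables certifies the states where $\overline v-\underline v\le\alpha/2$. Its policy $\pi$ is greedy for $\underline q$, its policy $\pi^e$ is greedy for $\overline q$, and $W=(\underline v-3\lambda)/\beta$.

## 7 Launch Times and Delays

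**Definition 7.1.** Given $K$ and a **head start** $\tau$, draw in advance an independent Poisson number of testers, with mean $\nu=K/(2\tau)$, for each launch time $0,\dots,\tau-1$. If the total exceeds $K$, launch none.

**Definition 7.2.** Episodes are passed to the learner in order of starting time, with ties broken at random. Suppose an episode started at time $T$ causes a publication. The new version comes into force at time $T+L+D$, and all remaining episodes started before then are discarded. The times strictly between $T$ and $T+L+D$ are **dead**. All other times are **live**.

This schedule respects the delay in Definition 3.1. It also ensures that every episode passed to the learner was generated under the learner's latest version.

## 8 Analysis

All proofs are in the appendix.

**Lemma 8.1.** *Let $0<\epsilon\le1$ and $0<\delta<1$, and let Assumption 5.2 hold with $\epsilon_c\le\lambda/\iota$. Then Algorithm 2 is $(\epsilon,\delta;M,B,L)$-certifying with*
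$$M=O\big(NH^2\iota^6/\epsilon^2\big),\qquad B=2N\iota .$$

**Lemma 8.2.** *Suppose that states have at most $|\mathcal A|$ actions and that evaluating $\phi$ has unit cost. On the event of Lemma 8.1, Algorithm 1 needs $O(BN)$ space and $O((t+B)|\mathcal A|)$ operations for its first $t$ steps. The total work of Algorithm 2 is polynomial in $N,H,|\mathcal A|,1/\epsilon$ and $\ln(1/\delta)$.*

The next lemma makes no use of cells. It applies to any class of MDPs that has a certifying learner.

**Lemma 8.3.** *Let $0<\epsilon\le1$, let $\eta,\delta\in(0,1)$, and put $\delta'=\delta\beta\epsilon/7$. Take any $(\epsilon/2,\delta';M,B,L)$-certifying learner with $B,L\ge1$ and $M\ge\max\{B,\ln(1/\delta')\}$. Run it with Algorithm 1 and the schedule of Section 7, using*
$$K=\lceil48M/\eta\rceil,\qquad\tau=2B(L+D+12).$$
*With probability at least $1-\delta$, the fleet's history is such that a user launched at any given time $u\ge\tau$ has zero TCE with conditional probability at least $1-\eta$.*

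Combining Lemmas 8.1 and 8.3 gives the main theorem.

**Theorem 8.4.** *Let $0<\epsilon\le1$, let $\eta,\delta\in(0,1)$, and put $\Lambda=\ln(2NH/(\epsilon\delta))$. Let Assumption 5.2 hold with $\epsilon_c\le c\,\epsilon/(H\Lambda^4)$, for a small absolute constant $c$. Then Algorithms 1 and 2 give a protocol with*
$$K=O\Big(\frac{NH^2\Lambda^6}{\epsilon^2\eta}\Big),\qquad\tau=O\big(N\Lambda(H\Lambda+D)\big)$$
*and the following property. With probability at least $1-\delta$ over the fleet's history, a user launched at any given time $u\ge\tau$ satisfies*
$$V_t\ge V^*(s_t)-\epsilon\quad\text{for all }t=0,1,2,\dots$$
*with conditional probability at least $1-\eta$.*

Taking $\delta=\eta$ gives overall failure probability at most $2\eta$, which is the form to compare with Theorem 3.3.

**Corollary 8.5.** *Under the assumptions of Theorem 8.4, let an independent Poisson number of agents with mean $\nu$ arrive at every time $T\ge0$, and let all of them act as testers. With probability at least $1-\delta$, at most*
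$$\tilde O\big(NH^2/\epsilon^2+\nu N(H+D)\big)$$
*of these infinitely many agents ever take an action with $Q^*(s,a)<V^*(s)-\epsilon$.*

## 9 Discussion

### What each resource buys

Up to logarithmic factors, accuracy and reliability are paid for only in testers, and delay is paid for only in head start. The fleet size grows as $1/\eta$ rather than $\ln(1/\eta)$. This is unavoidable, because a situation met by an $\eta$ fraction of users must also be met by enough testers. In Corollary 8.5 the cost of concurrency depends on the rate at which agents arrive, and not on how many are running.

### Limits of the guarantee

Testers must be representative of users, and all agents share one clock. The cells must be fine enough for the chosen $\epsilon$, whereas the algorithm of Pazis and Parr degrades gracefully with an unknown $\epsilon_c$. The guarantee concerns discounted value. It excludes any single action that loses more than $\epsilon$, but small risks can still accumulate over a long life. Finally, the lower bounds use the convention of Definition 3.2, under which a bad action counts as a mistake even if it was chosen at random.

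## 10 Related Work

Guo and Brunskill (2015) and Pazis and Parr (2016) bound the cost of concurrent exploration summed over agents. Those bounds do not protect a particular agent. Our architecture, smoothness condition, cost measure and motivating question come from Pazis and Parr. We know of no earlier result that gives a user zero cost over an infinite life without resets or a mentor.

With resets, exploration can be completed before deployment (Fiechter 1994; Jin et al. 2020). The resulting guarantee concerns the return from the start distribution, and says nothing about states reached much later. Huang et al. (2022) and Barnea, Levy, and Mansour (2026) study how many rounds of parallel episodes are needed. The latter show that too few rounds force exponentially many agents. Part 2 of Theorem 3.3 has a similar source, but must handle agents that overlap in time. Hou, Zhong, and Tan (2026) study a free exploration phase in bandits. Plaut et al. (2025) handle irreversible dynamics by querying a mentor.

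Certification goes back to the KWIK framework (Li, Littman, and Walsh 2008). The closest result to Lemma 8.1 is that of Dann et al. (2019). In discrete episodic MDPs they bound the number of episodes with certificates wider than $\epsilon$ by $\tilde O(SAH^2/\epsilon^2+S^2AH^3/\epsilon)$, for all $\epsilon$ at once. Lemma 8.1 treats one $\epsilon\le1$ in the discounted setting. It has no term quadratic in the size of the space, allows continuous states, and publishes only $\tilde O(N)$ times.

Several ingredients of the learner are adapted from earlier work.

- Doubling sample counts and summing variances along a trajectory appear in Lattimore and Hutter (2012).
- A bonus proportional to $1/k$, giving approximate optimism, is due to Lee and Oh (2025).
- Zhang et al. (2024) use one union bound jointly over all state-actions. Our Lemma B.4 combines that idea with chaining over a monotone sequence of tables.
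- Monotone lower bounds, and the estimation of value differences from fresh samples, appear in Sidford et al. (2018). Related estimators are used by Ménard et al. (2021) and, at several time scales with a generative model, by Chen, Lu, and Zhang (2026).

## 11 Future Work

Our lower bound on the head start uses two actions per state. When states have many actions, testers may be able to try them in parallel, so a bound in terms of states alone may be possible. Lemma 8.3 also invites the design of certifying learners for richer forms of function approximation. A further question is how the fleet must grow when testers only approximately represent the users.

## Appendix A: Protecting the Users

### Proof of Lemma 8.3

The number of testers drawn is Poisson with mean $K/2$, so it exceeds $K$ with probability at most $e^{-K/6}\le\delta'$. Steps 1–4 analyze the process without this cap. The two processes agree when the cap is not exceeded.

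**Step 1: Pacers.** Give each agent a *seed* $\xi$, an infinite sequence of independent uniform variables. The seed generates the agent's start state and the outcomes of its successive actions. A tester switches to fresh randomness when it is caught, which does not change the law of the process.

Given the version in force at each time, define the *pacer* of $\xi$ as follows. It starts at time 0. At time $T$, it takes the deployment action of the version in force if that version certifies its state. Otherwise it pauses.

By induction on its steps, an uncaught agent visits the same states and takes the same actions as its pacer, and $p$ is the pacer's time. An agent launched at $u$ has made $T-u$ moves before time $T$. It is caught at $T$ exactly when its pacer pauses at $T$ after $T-u$ moves, and hence after $u$ earlier pauses. Therefore:

> An agent launched at time $u$ is caught at time $T$ if and only if its pacer's $(u+1)$-st pause occurs at time $T$.

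Its state is then uncertified by the version in force. The seeds are independent of the randomness inside episodes, so the fleet is a legitimate adversary in Definition 5.4. Thus properties 1–3 of that definition hold with probability at least $1-\delta'$.

**Step 2: The number of caught testers is Poisson.** The testers' pairs $(u,\xi)$ form a Poisson process. Let $R_T$ be the set of pairs with $u<\tau$ whose pacer has its $(u+1)$-st pause at time $T$. These sets are disjoint. Let $X_T$ be the number of testers in $R_T$.

Let $\mathcal H_{T-1}$ record the testers in $R_0,\dots,R_{T-1}$, their episodes, and the randomness used to order and read those episodes. It determines the versions in force up to time $T$. Hence it determines $R_T$, and whether $T$ is live.

A Poisson process is independent on disjoint sets. By induction on $T$, conditionally on $\mathcal H_{T-1}$ it is still Poisson outside $R_0\cup\dots\cup R_{T-1}$. So $X_T$ is conditionally Poisson with mean $\nu p_T$, where
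$$p_T=\Pr_\xi(\text{one of the pacer's first }\tau\text{ pauses occurs at }T).$$
This probability is over a fresh seed, with the versions held fixed.

**Step 3: Pauses are rare at most times.** Let $m=\lceil M/B\rceil$. At a live time that causes no publication, all $X_T$ episodes go to the learner. Property 3 therefore gives
$$\sum_{T\text{ live}}\min\{X_T,m\}\le M+Bm\le3M .$$

If $X$ is Poisson with mean $a$, then
$$\mathbb E\,e^{-\min\{X,m\}}\le e^{-\min\{a,m\}/3}.$$
By monotonicity it suffices to check this for $a\le m$. Split $X$ into $m$ independent Poisson variables of mean $a/m$. Then $\min\{X,m\}$ is at least the number of nonzero parts. Each part is nonzero with probability at least $(1-1/e)a/m$. The expectation is thus at most $e^{-(1-1/e)^2a}\le e^{-a/3}$.

It follows that the exponentials of the partial sums of $\min\{\nu p_T,m\}/3-\min\{X_T,m\}$ over live times form a supermartingale. By Ville's inequality, outside an additional event of probability $\delta'$,
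$$\sum_{T\text{ live}}\min\{\nu p_T,m\}\le9M+3\ln(1/\delta')\le12M .$$

Call a time *quiet* if it is live and $\nu p_T<m$. At most $12B$ live times are not quiet, and at most $B(L+D)$ times are dead. So
$$\#\{T\text{ not quiet}\}\le B(L+D+12),\qquad\sum_{T\text{ quiet}}\nu p_T\le12M.\tag{1}$$

**Step 4: Users are rarely caught.** Fix a fleet history satisfying (1). A user's seed is independent of it. A user launched at $u\ge\tau$ is caught only if its pacer pauses more than $\tau$ times. In that case at least $\tau/2$ of the first $\tau$ pauses fall at quiet times. By Markov's inequality, this has probability at most
$$\frac2\tau\sum_{T\text{ quiet}}p_T\le\frac{24M}{\tau\nu}=\frac{48M}K\le\eta .$$

**Step 5: Uncaught users make no mistakes.** Return to the capped process. Let $\mathcal G$ be the event that the cap is not exceeded and properties 1–3 hold. Then $\Pr(\mathcal G^c)\le2\delta'$.

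Let $W_t$ belong to the version that the user follows at its step $t$. Whether or not it is ever caught, the user never goes back to an earlier version. Condition on a complete fleet history in $\mathcal G$ and on the user's past. Properties 1 and 2 give
$$W_t(s_t)\le\mathbb E[r_t+\gamma W_{t+1}(s_{t+1})].$$
Iterating, the conditional expected return from step $t$ is at least $W_t(s_t)$.

Let $b_T$ be the probability of $\mathcal G^c$ given the fleet's actual past at time $T$. Conditioning also on the user's past does not change this probability. Returns are nonnegative, so
$$V_t\ge(1-b_{u+t})\max\{W_t(s_t),0\}.$$
By Doob's maximal inequality, $\sup_Tb_T\le\beta\epsilon/2$ except with probability $4\delta'/(\beta\epsilon)$.

On $\mathcal G$, a user that is never caught has $W_t(s_t)\ge V^*(s_t)-\epsilon/2$ at every step. Since $V^*\le H$, it follows that $V_t\ge V^*(s_t)-\epsilon$ for all $t$. The excluded fleet histories have probability at most $3\delta'+4\delta'/(\beta\epsilon)\le\delta$. ∎

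### Proof of Corollary 8.5

Repeat Steps 1–3 with all launch times allowed and no cap. Now $p_T\le1$ is the probability that a pacer pauses at $T$, and (1) gives
$$\sum_T\nu p_T\le12M+\nu B(L+D+12).$$
Since $\mathbb E[e^{X_T}\mid\mathcal H_{T-1}]=e^{(e-1)\nu p_T}$, Ville's inequality gives $\sum_TX_T\le2\sum_T\nu p_T+\ln(1/\delta')$, except with probability $\delta'$. This bounds the number of agents ever caught.

Property 1 implies $W\le V^*$. Every action of an uncaught agent therefore satisfies
$$Q^*(s,\pi(s))\ge\mathbb E_{(s,\pi(s))}[r+\gamma W(s')]\ge W(s)\ge V^*(s)-\epsilon/2.\qquad∎$$

## Appendix B: The Learner

Put $\zeta=\beta\epsilon_c$, so that $\iota\zeta\le\beta\lambda$. Let $M=\lceil C_2N\iota^6/\alpha^2\rceil$. We analyze the first $M+1$ episodes, and show that the last of these never occurs. They contain at most $n_{\max}=(M+1)L$ samples.

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants independent of $C_0,C_1,C_2$. We choose $C_1$ large, then $C_2$, then $C_0$. Since $n_{\max}$ is polynomial in $N,\iota$ and $1/\alpha$, we may assume that
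$$\lambda\le\alpha/16\le\beta/16,\qquad\iota\ge\log_2(2n_{\max}),\qquad\iota\ge\ln(N\iota+2),\qquad2^{1-\iota}\le\beta\lambda .$$
In particular, all harmonic sums below are at most $\iota$. Each cell's count reaches a power of two at most $\iota$ times, so there are at most $N\iota+N\le B$ publications.

We will exclude $O(Nn_{\max}+\iota^2)$ events, each of probability at most $e^{-\iota}$. For large $C_0$ their total probability is at most $\delta$. All statements below hold outside these events.

Fix a representative $z_x$ of each cell $x$. Let $q^*\in[0,1]^N$ be the fixed point of the $\gamma$-contraction $q\mapsto(\mathbb E_{z_x}Y_q)_x$. Write $v^*=v_{q^*}$ and $Y^*=Y_{q^*}$. By Assumption 5.2, $|\mathbb E_zY^*-q^*(\phi(z))|\le\zeta$ for all $z$. Contraction then gives
$$|v^*-\beta V^*|\le\zeta/\beta\le\lambda .$$

For a sample indexed by $i$, $\mathbb E_i$ integrates over its outcome and its coin, with all tables held fixed. We put $\sigma_i^2=\operatorname{Var}_i(Y^*)$.

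**Lemma B.1.** *Let $X_i$ be adapted and let $\theta,y>0$. Each of the following holds for all partial sums simultaneously, with probability at least $1-e^{-y}$.*

- *(a) If $\theta|X_i-\mathbb E_iX_i|\le1$, then $\sum(X_i-\mathbb E_iX_i)\le\theta\sum\operatorname{Var}_iX_i+y/\theta$.*
- *(b) If $\theta|X_i|\le1/2$, then $\sum(X_i-\theta X_i^2)\le\sum\mathbb E_iX_i+y/\theta$.*
- *(c) If $\theta|X_i|\le1/2$, then $\sum(X_i-\theta X_i^2)\ge\sum(\mathbb E_iX_i-4\theta\,\mathbb E_iX_i^2)-y/\theta$.*

*Proof.* These are standard. For $|w|\le1$ we have $e^w\le1+w+w^2$. For $|w|\le1/2$ we have $e^{w-w^2}\le1+w$ and $e^{-w+w^2}\le1-w+4w^2$. Each inequality yields an exponential supermartingale, to which Ville's inequality applies. ∎

A sample's cell, and its rank within that cell, are known before its outcome. So the lemma applies to sums over chosen cells and ranks. Unless stated otherwise, we use $\theta=\lambda$ and $y=\iota$.

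### The certificates are valid

**Lemma B.2.** *At all times $\overline q\ge q^*-4\lambda$.*

*Proof.* Let $\psi(w)=w-2\lambda(1-w^2)$ on $[0,1]$. This function is increasing, convex and $\sqrt2$-Lipschitz, and $\psi(w)\le w$. Hence
$$\mathbb E_i\psi(Y^*)=\psi(\mathbb E_iY^*)+2\lambda\sigma_i^2,\qquad\operatorname{Var}_i\psi(Y^*)\le2\sigma_i^2 .$$
Apply (a) to $-\psi(Y^*)$ on the samples of cell $x$. The variance terms cancel, leaving
$$\frac1k\sum_{i\le k}\psi(Y^*(i))+\frac\iota{\lambda k}\ge\psi(q^*(x))-2\zeta .$$

Let $q^\circ=\psi(q^*)-2\lambda$. By convexity, $\psi(Y^*)\le\beta r+\gamma\psi(v^*(s'))=Y_{q^\circ}+2\gamma\lambda$. Since $\zeta\le\beta\lambda$, we get $Fq^\circ\ge q^\circ$. The operator $F$ is monotone, so every update preserves $\overline q\ge q^\circ\ge q^*-4\lambda$. ∎

**Lemma B.3.** *At all times $\underline q(\phi(z))\le\mathbb E_zY_{\underline q}+3\beta\lambda$ for every $z$. Consequently $\underline q\le q^*+3\lambda$.*

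*Proof.* Fix $x$ and $n$, and use the notation of Definition 5.7. Let $y_j=\mathbb E_{z_x}Y_{q_j}$ and $d_j=y_j-y_{j-1}\ge0$.

The tables appearing in $Z_i$ are known before the outcome of sample $i$. The increments of $Y_{q_j}(i)$ in $j$ are nonnegative and sum to at most one. So $\lambda|Z_i|\le\lambda+1/4\le1/2$.

The weights $\rho_j$ are nondecreasing and $\rho_m=1$. Summation by parts writes $Z_i+q_m(x)$ as a combination of the $Y_{q_j}(i)$ whose absolute coefficients total at most $2\rho_i$. Replacing $\mathbb E_i$ by $\mathbb E_{z_x}$ therefore changes the mean of $Z_i$ by at most $2\rho_i\zeta$. Since $\sum_i\rho_i\le n'\iota$,
$$\Big|q_m(x)+\frac1{n'}\sum_{i=m}^n\mathbb E_iZ_i-y_m-\sum_{j=m+1}^n\kappa_jd_j\Big|\le2\beta\lambda,\qquad\kappa_j=\frac{\rho_j(n-j+1)}{n'}\le1.\tag{2}$$

By (b), $\hat y_n\le y_n+2\beta\lambda$. The lower table only increases, so from then on $y_n\le\mathbb E_zY_{\underline q}+\zeta$ for all $z$ in cell $x$. This proves the first claim. Taking $z=z_x$ gives $\max(\underline q-q^*)\le\gamma\max(\underline q-q^*)+3\beta\lambda$, which proves the second. ∎

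Lemma B.3, applied to the greedy action of $\underline q$, gives the Bellman inequality for $W=(\underline v-3\lambda)/\beta$. At a certified state, Lemma B.2 gives
$$\beta W\ge\overline v-\alpha/2-3\lambda\ge\beta V^*-\alpha/2-8\lambda\ge\beta V^*-\alpha .$$
Thus property 1 of Definition 5.4 holds. Property 2 holds by construction. It remains to bound the number of episodes.

### Reusing samples

For an upper table $\overline q$, let $G=\overline v-v^*+4\lambda\ge0$. For a power of two $k$ and a cell $x$ with at least $k$ samples, define
$$\chi_{x,k}=\max_{\overline q}\Big[\sum_{i\le k}\big(G(s_i')-(1+\lambda)\mathbb E_iG(s')-\beta\lambda\big)\Big]_+ .$$
The sum is over the first $k$ samples of $x$. The maximum is over the initial upper table and the tables present at the end of step 2 of Algorithm 2. This quantity measures overfitting to the samples of $x$. We bound its sum over all cells.

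**Lemma B.4.** *For each $k$, $\sum_x\chi_{x,k}\le3N\iota^2/\lambda$.*

*Proof.* List the upper tables as $\overline q_0\ge\dots\ge\overline q_{N\iota}$, repeating the last if necessary. Let $h_b=\overline q_b-q^*+4\lambda\in[0,2)^N$. Let $h_b^p$ be $h_b$ rounded down to multiples of $2^{1-p}$, so that $h_b^0=0$. For $1\le p\le\iota$ put
$$g_b^p=v_{q^*+h_b^p}-v_{q^*+h_b^{p-1}}\in[0,2^{1-p}].$$
Then $0\le G_b-\sum_pg_b^p\le2^{1-\iota}\le\beta\lambda$.

Fix $p$. The sequence $(h_b^p)_b$ determines $(g_b^p)_b$. Because it is nonincreasing, it is specified by the number of its terms at or above each of the $2^p-1$ positive grid levels, in each cell. In addition, let each cell $x$ select an index $b(x)$, or select none. The number of possible sequences together with selections is at most
$$(N\iota+2)^{N2^p}\le e^{N2^p\iota}.$$

For each fixed possibility, apply (a) to the values $g^p_{b(x)}(s_i')$ on the first $k$ samples of all selecting cells. Use $\theta=\lambda2^{p-1}$ and $y=\iota+N2^p\iota$. The variance of each term is at most $2^{1-p}$ times its mean. Except with probability $e^{-\iota}$, all possibilities therefore satisfy
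$$\sum_x\sum_{i\le k}\big(g^p_{b(x)}(s_i')-(1+\lambda)\mathbb E_ig^p_{b(x)}(s')\big)\le3N\iota/\lambda .$$

Apply this to the realized sequence. Let each cell with $\chi_{x,k}>0$ select its maximizing index, and let the others select none. Summing over $p$ proves the lemma. ∎

### Bellman errors

Suppose $I\le M+1$ episodes occur. Index the samples that the learner reads by $t=1,\dots,\bar n$. Let $x_t$ be the cell of sample $t$, and let $\overline q_t,\underline q_t$ be the tables just before it is read. Define
$$w_t=\overline q_t(x_t)-\underline q_t(x_t)+7\lambda,\qquad f_t=\overline v_t-\underline v_t+7\lambda,\qquad\hat f_t=\gamma\,\mathbb E_tf_t(s').$$

By Lemmas B.2 and B.3, $f_t$ is the sum of the two nonnegative functions $G_t=\overline v_t-v^*+4\lambda$ and $v^*+3\lambda-\underline v_t$. The width $w_t$ splits in the same way. Both $w_t$ and $f_t$ lie in $[0,2]$. Put
$$A=\sum_t(w_t+\hat f_t),\qquad S=\sum_t\sigma_t^2 .$$

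The Bellman errors $\overline e_t=\overline q_t(x_t)-\mathbb E_tY_{\overline q_t}$ and $\underline e_t=\mathbb E_tY_{\underline q_t}-\underline q_t(x_t)$ satisfy
$$w_t=\hat f_t+\overline e_t+\underline e_t+7\beta\lambda.\tag{3}$$

**Lemma B.5.** $\displaystyle\sum_t\big[(\overline e_t)_++(\underline e_t)_+\big]\lesssim\lambda\iota^2(A+S+\beta\bar n)+N\iota^3/\lambda$.

*Proof.* The first samples of the cells contribute at most $2N$ in total. We consider the remaining samples.

*Upper errors.* Suppose $F$ uses $k$ samples of $x=x_t$ just before sample $t$ is read. We have $\overline q_t\le F\overline q_t+\beta\lambda$ and $Y_{\overline q_t}=Y^*+\gamma(G_t(s')-4\lambda)$. For $i\le k$, Assumption 5.2 gives
$$\mathbb E_iY_{\overline q_t}\le\mathbb E_tY_{\overline q_t}+\zeta,\qquad\gamma\,\mathbb E_iG_t(s')\le\hat f_t+2\zeta .$$
Bound the sampling error of $Y^*$ by (a), and that of $G_t$ by the definition of $\chi_{x,k}$. This yields
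$$(\overline e_t)_+\lesssim\beta\lambda+\lambda\hat f_t+\frac1k\Big(\lambda\sum_{i\le k}\sigma_i^2+\frac\iota\lambda+\chi_{x,k}\Big).$$
Each pair $(x,k)$ serves at most $k$ values of $t$, and $k$ takes at most $\iota$ values. Summing over $t$ and applying Lemma B.4 gives the claimed bound for the upper errors.

*Lower errors.* Fix a cell $x$ with $n_x$ samples in all. A subscript $(j)$ refers to its $j$-th sample. For $1\le n<n_x$, use the notation of Lemma B.3 and put
$$R_n=\sum_{j=m+1}^n\rho_jd_j .$$
If $\kappa_j<1$, then $\rho_j=1/(4\lambda)$. So $1-\kappa_j\le4\lambda\rho_j$ in all cases. From (c) and (2),
$$(\underline e_{(n+1)})_+\lesssim d_{n+1}+\beta\lambda+\lambda R_n+\frac\lambda{n'}\sum_{i=m}^n\mathbb E_iZ_i^2+\frac\iota{\lambda n'}.\tag{4}$$

Write $Z_i=Z_i^0+Z_i^1$, where $Z_i^0=Y_{q_m}(i)-q_m(x)$. Then $0\le Z_i^1\le\rho_i$. As in Lemma B.3, $\mathbb E_iZ_i^1\le R_n+2\rho_i\zeta$. Using $\rho_i\le1/(4\lambda)$ and $\sum_i\rho_i\le n'\iota$,
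$$\frac\lambda{n'}\sum_i\mathbb E_i(Z_i^1)^2\le\lambda\iota R_n+\beta\lambda .$$

Next, split
$$Z_i^0=(Y^*-q^*(x))+(Y_{q_m}-Y^*)+(q^*(x)-q_m(x)).$$
All three terms lie in $[-1,1]$. The first has second moment at most $\sigma_i^2+\zeta^2$. For the second, note that $|v^*-v_{q_m}|\le(v^*+3\lambda-v_{q_m})+3\lambda$. With Assumption 5.2, this bounds its mean absolute value by $\hat f_{(m)}+2\zeta+3\lambda$. The third is at most $w_{(m)}+3\lambda$ in absolute value. Hence
$$\mathbb E_i(Z_i^0)^2\lesssim\sigma_i^2+\hat f_{(m)}+w_{(m)}+\beta .$$

Now sum (4) over $n$, using the following facts.

- Each value of $m$ arises from at most two values of $n$.
- Sample $i$ is used only when $i\le n<2i$, so its weights $1/n'$ total at most 2.
- $\sum_nd_{n+1}\le1$ and $\sum_n1/n'\le2\iota$.
- If $m<j\le n$, then $n'\le j-1$. So the weights $\rho_j$ of a fixed $j$, summed over $n$, total at most $(j-1)\iota$.

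The last fact gives
$$\sum_nR_n\le\iota\sum_{j=2}^{n_x}(j-1)d_j=\iota\sum_{j=1}^{n_x}(y_{n_x}-y_j)\le\iota\sum_{j=1}^{n_x}(\hat f_{(j)}+2\zeta).$$
The final inequality uses $q_{n_x}\le q^*+3\lambda$ and Assumption 5.2. Summing over cells completes the proof. ∎

### Proof of Lemma 8.1

Let $c_t$ be the coin tossed at sample $t$. Call $t$ *cut* if $c_t=1$ but reading stops. An episode produces $L$ ones with probability at most $\gamma^L\le e^{-\iota}$, and we exclude these events. Then only publications cause cuts, so there are at most $B$ cuts.

*Number of samples.* Each coin that shows 0 ends an episode. Applying (a) to $c_t$ with $\theta=1/2$ gives
$$\beta\bar n\le2I+4\iota.\tag{5}$$

*Total variance.* Let $X_t=c_tv^*(s_t')^2$. By convexity, $(Y^*)^2\le\beta+\gamma v^*(s')^2$. Therefore
$$\sigma_t^2\le\mathbb E_tX_t-q^*(x_t)^2+\beta+2\zeta .$$
Since $|v^*(s')-Y^*|\le\beta$,
$$\operatorname{Var}_tX_t\le8\operatorname{Var}_tv^*(s')+2\beta\le16\sigma_t^2+18\beta .$$
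Applying (a) to $-X_t$ with $\theta=1/32$ gives $\sum_t\mathbb E_tX_t\le\sum_tX_t+S/2+\beta\bar n+32\iota$.

If reading continues after $t$, then $x_{t+1}$ is greedy for $\overline q_{t+1}$ at $s_t'$. By Lemmas B.2 and B.3,
$$X_t-q^*(x_{t+1})^2\le2\big(v^*(s_t')-q^*(x_{t+1})\big)\le2w_{t+1}.$$
If reading stops, then $X_t=0$ unless $t$ is cut. Summing over $t$,
$$S\lesssim A+B+\beta\bar n+\iota.\tag{6}$$

*Telescoping.* Put
$$\Theta=\lambda\iota^2(A+I)+N\iota^3/\lambda .$$
If $t$ is the $j$-th sample of its episode, give it weight $\omega_t=1+(j-1)/L\in[1,2]$. By (3), (5), (6) and Lemma B.5,
$$\sum_t\omega_tw_t\le\sum_t\omega_t\hat f_t+O(\Theta).\tag{7}$$

The variable $\omega_tc_tf_t(s_t')$ lies in $[0,4]$ and has conditional mean $\omega_t\hat f_t$. By (a),
$$\sum_t\omega_t\hat f_t\le\sum_t\omega_tc_tf_t(s_t')+8\lambda A+\iota/\lambda .$$
If reading continues after $t$, the upper table is unchanged, and so
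$$f_t(s_t')\le w_{t+1}+(\underline q_{t+1}-\underline q_t)(x_{t+1}).$$
The last terms total at most $N$, and cuts contribute at most $4B$. Let $\mathcal F$ be the set of first samples of episodes. We obtain
$$\sum_t\omega_t\hat f_t\le\sum_{t\notin\mathcal F}(\omega_t-1/L)w_t+O(\Theta).\tag{8}$$
Combining (7) and (8),
$$\sum_{t\in\mathcal F}w_t+\frac1L\sum_{t\notin\mathcal F}w_t\lesssim\Theta.\tag{9}$$

Inequalities (8) and (9) give $A\lesssim L\Theta$. Since $\epsilon\le1$, we have $L\lambda\iota^2\le2/C_1$. For large $C_1$ the term $\lambda\iota^2A$ is thus at most $\Theta/2$, and
$$\Theta\le2\lambda\iota^2I+2N\iota^3/\lambda .$$

*Conclusion.* Each episode starts at a state that the latest version does not certify. The greedy cell at that state therefore had $\overline q-\underline q>\alpha/2$ in that version. It still does, because otherwise there would have been another publication. So $w_t>\alpha/2$ for $t\in\mathcal F$, and (9) yields
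$$\alpha I\lesssim\lambda\iota^2I+N\iota^3/\lambda .$$
For large $C_1$ this gives $I\lesssim C_1N\iota^6/\alpha^2$. For large $C_2$ it gives $I\le M$, which is property 3. ∎

### Proof of Lemma 8.2

There are at most $B+1$ versions, each described by two tables and the time it came into force. The inner loop of Algorithm 1 can jump directly to the next version, and it never moves backward. This gives the bounds for Algorithm 1.

The learner reads at most $n_{\max}$ samples. Each pessimistic estimate takes $O(n_{\max}^2|\mathcal A|)$ operations. Whenever the stopping test in step 2 fails, the next update lowers some entry of $\overline q\in[0,1]^N$ by more than $\beta\lambda$. So $F$ is evaluated $O(N\iota+N/(\beta\lambda))$ times in total. ∎

## Appendix C: Proof of Theorem 3.3

Each construction has a *good* absorbing state with reward 1 and a *bad* absorbing state with reward 0. Recall that any action with $Q^*(s,a)<V^*(s)-\epsilon$ is a mistake.

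### Part 1: Fleet size

Take $n=\lfloor(N-2)/2\rfloor$ decision states, each with two actions and reward 0. An agent starts at each of them with probability $4\eta/n$, and otherwise in the bad state.

Let $\Delta=\epsilon/H\le1/8$, and draw independent uniform bits $b_1,\dots,b_n$. At state $i$, action $b_i$ leads to the good state with probability $1/2+\Delta$. The other action does so with probability $1/2-\Delta$. The remaining probability goes to the bad state. The wrong action loses $2\Delta\gamma H>\epsilon$.

The expected number of testers that start at state $i$ is at most $4\eta K/n$. The KL divergence between the two outcome distributions is at most $11\Delta^2$. By the chain rule, flipping $b_i$ changes the law of the fleet's history by at most $44\eta K\Delta^2/n$ in KL divergence.

Suppose $K\le n/(176\eta\Delta^2)$. Then Pinsker's inequality bounds the total variation distance by $\sqrt{1/8}<1/2$. Averaged over the bits, a user that starts at state $i$ errs with probability greater than $1/4$. So for some choice of bits the user errs with probability greater than $\eta$, a contradiction.

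### Part 2: Head start

*Construction.* For a large integer constant $C'$, put
$$J=\lceil\log_2(16(K+1)N)\rceil,\quad h=\lfloor H\rfloor,\quad\ell=\min\{h,C'J^2\},\quad n=\Big\lfloor\frac{N-2}{2\ell+2}\Big\rfloor .$$
For large $C$, the hypothesis on $N$ gives $n\ge J$.

The MDP is a chain of $n$ stages, and agents start at the first. A stage has a fork with two actions, each leading to its own corridor of $\ell$ single-action states. In a corridor the agent advances with probability $\ell/h$, and otherwise stays where it is.

Draw independent uniform bits $b_i$. In stage $i$, corridor $b_i$ leads to the next fork, or to the good state if $i=n$. The other corridor leads to the bad state. Every state except the bad one has reward 1.

Crossing a stage takes $h+1$ steps on average. By Jensen's inequality, a wrong turn loses at least $H\gamma^{h+1}\ge8(7/8)^9>1$, so it is a mistake.

*Crossing times.* Draw all crossing times in advance, independently of the bits. Let $\mathcal E_1$ be the event that, for each of the $K+1$ agents, the time for every run of at most $J+1$ consecutive stages is within $h/4$ of its mean.

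If $\ell=h$, crossing times are deterministic. Otherwise a run involves at most $(J+1)\ell$ independent geometric variables of mean $h/\ell$. Bernstein's inequality for subexponential variables bounds the probability of a larger deviation by $2e^{-c'\ell/J}=2e^{-c'C'J}$, for an absolute constant $c'>0$. There are at most $(K+1)N^2\le4^J$ runs. So $\Pr(\mathcal E_1)\ge15/16$ for large $C'$.

*Guesses.* Let $T_i$ be the first time at which any agent arrives beyond stage $i$. An agent *guesses* at fork $i$ if it acts there before time $T_i+D$.

Fix the other bits and all other randomness. Flipping $b_i$ changes neither $T_i$, nor anything before $T_i$, nor the information available to an agent that guesses at fork $i$. Hence each successive guess of an agent is correct with conditional probability $1/2$.

Let $\mathcal E_2$ be the event that no agent guesses correctly at $J$ consecutive forks. Then $\Pr(\mathcal E_2)\ge1-(K+1)n2^{-J}\ge15/16$.

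*Information advances slowly.* We claim that on $\mathcal E_1\cap\mathcal E_2$,
$$T_i\ge i(h+1)+k_i(D+3h/4)-h/4,\qquad k_i=\lfloor(i-1)/J\rfloor.\tag{10}$$
For $i\le J$ this follows from $\mathcal E_1$. For $i>J$ with $T_i$ finite, consider the first agent to leave stage $i$. It turned correctly at forks $i-J,\dots,i-1$. By $\mathcal E_2$ it did not guess at one of them, say $j$. Therefore
$$T_i\ge T_j+D+(i-j+1)(h+1)-h/4 .$$
Since $k_j\ge k_i-1$, (10) follows by induction.

*The user.* The user makes no mistake with probability at least $3/4$. So some outcome in $\mathcal E_1\cap\mathcal E_2$ has no mistake. In that outcome the user turns correctly at every fork, and it does not guess at some fork $i>n-J$.

By $\mathcal E_1$, the user acts at that fork no later than time
$$\tau+(i-1)(h+1)+(k_i+1)h/4 .$$
This time must be at least $T_i+D$. By (10),
$$\tau\ge(k_i+1)(D+h/2)\ge\lfloor n/J\rfloor(D+h/2)\ge\frac{c\,N(H+D)}{\ln^3(KN)} .$$

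### Part 3: Testing cannot end

Agents start in a waiting state with one action, which leads with probability $p$ to a decision state and otherwise stays put. At the decision state, one action leads to the good state and the other to the bad state. This MDP has five state-actions, and the wrong action loses $\gamma H>\epsilon$.

Suppose that when $p=0$, the fleet is retired at an almost surely finite time. Choose $T_0\ge1$ such that this happens by time $T_0$ with probability at least $0.9$.

Now set $p=1/(10KT_0)$ and couple the two processes. With probability at least $0.8$, the fleet is retired before any tester has left the waiting state. The user reaches the decision state almost surely, and on this event it has no information about which action is correct. For one of the two assignments of actions it therefore errs with probability at least $0.4>\eta$. ∎
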